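# Thermal noise in the active Dyson Brownian motion: hydrodynamics at weak activity and an ordering transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ run-and-tumble particles in a harmonic trap on the line, with a logarithmic repulsion of strength $g$ between all pairs and thermal noise at temperature $T/N>0$. For $T>2g$ the particles collide, and we let them pass through each other. When the speed and the tumbling rate are of order $1/N$, we prove a hydrodynamic limit on times of order $N$, for initial states of relative entropy $O(N)$ and for the stationary state. The polarization obeys the nonlinear mean-field (Dean–Kawasaki) equation with its whole current multiplied by a constant $D$. This constant is zero for $T\le2g$ and lies strictly between $0$ and $1$ for $T>2g$. In this regime the mean-field equation is therefore wrong at every fixed $T$, and a stationary polarization sets in at $T=2g$ with exponent one. At fixed speed and tumbling rate we do not obtain a hydrodynamic equation, but we prove that a transition still occurs at $T=2g$. The stationary orientations, read in spatial order, are independent up to this temperature, and above it they have long-range order in every large $N$ limit.

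---

**Introduction.** Most predictions about assemblies of self-propelled particles rest on a continuum equation. For run-and-tumble particles [1] this equation is usually obtained from the Dean–Kawasaki (DK) approach [2], with the force on each particle replaced by its mean-field value. Rigorous derivations exist mainly for lattice gases whose activity is weak on the scale of the lattice [3,4].

Touzo, Le Doussal and Schehr [5] found that the mean-field step can fail even for a long-range force. Their example is model II of the active Dyson Brownian motion,
$$\dot x_i=-\lambda x_i+\frac{2g}{N}\sum_{j\ne i}\frac1{x_i-x_j}+v_0\sigma_i+\sqrt{\frac{2T}{N}}\,\dot B_i,\qquad 1\le i\le N.\tag{1}$$
The signs $\sigma_i=\pm1$ flip independently at rate $\gamma$, and the $B_i$ are independent Brownian motions. At $T=0$ their simulations showed an unpolarized semi-circle, in conflict with the DK closure. Later work computes fluctuations at weak noise [6], or regularizes the potential so that the closure can be used [7]. Two questions left open in [5] are why the closure fails, and what thermal noise does for $T>2g$, where collisions become possible [8].

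Here we treat these questions together. When $v_0$ and $\gamma$ are of the same order $1/N$ as the temperature, we derive the equation that replaces the DK closure. When they are fixed, we prove that the stationary state has an ordering transition at $T=2g$.

We choose units in which $\lambda=g=1$, measure time in units of $N/T$, and set
$$\beta=2g/T,\qquad u=Nv_0/T,\qquad \omega=N\gamma/T .$$
Then (1) becomes $dx=(\nabla\log\mu+u\sigma)\,dt+\sqrt2\,dB$, with flips at rate $\omega$. Here
$$\mu(x,\sigma)\propto e^{-\beta N|x|^2/4}\prod_{i<j}|x_i-x_j|^\beta\tag{2}$$
is the Gaussian $\beta$-ensemble with independent uniform signs.

For $\beta<1$ the equation must be supplemented by a rule at collisions. We add no barrier to the logarithmic one, so that the probability density relative to $\mu$ has no jump when two particles exchange their order. All our results for $\beta<1$ refer to this rule, which is made precise in Section I below.

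The observables are the densities $\rho_\pm=N^{-1}\sum_i1_{\sigma_i=\pm1}\delta_{x_i}$, their sum $\rho_s$ and their difference $\rho_d=\rho_+-\rho_-$. We write $\rho(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$.

**Weak activity and large $N$ limit.** We first keep $u$ and $\omega$ fixed. This is the analogue of the scaling used in [3,4].

**Theorem 1.** *Fix $\beta>0$ and $u,\omega\ge0$. Suppose that the initial law has a density $f_0\in L^2(\mu)$ with $\int f_0\log f_0\,d\mu=O(N)$, and that initially $\rho_d\to\rho m_0$ weakly in probability, with $m_0$ deterministic. Then at every time $t\geq0$,*
$$\rho_\pm\to\tfrac12\rho\,(1\pm m(\cdot,t))\quad\text{weakly in probability}.$$
*Here $m$ is the unique weak solution on $(-2,2)$, with zero flux at the edges and initial value $m_0$, of*
$$\partial_t(\rho m)=D(\beta)\,\partial_x\Big(\rho\,\big[\partial_xm-u(1-m^2)\big]\Big)-2\omega\rho m.\tag{3}$$
*The constant $D(\beta)$ is zero for $\beta\ge1$. For $\beta<1$ it is given by the variational formula (S10), and there is an absolute constant $C$ such that*
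$$\tfrac19(1-\beta^2)\le D(\beta)\le C(1-\beta),\qquad D(\beta)<1.\tag{4}$$

To compare with the DK closure, suppose formally that both species feel one deterministic force $K$:
$$\partial_t\rho_\pm=\partial_x[\partial_x\rho_\pm-(K\pm u)\rho_\pm]\mp\omega\rho_d .$$
The trap and the repulsion are of order $N$ and pin $\rho_s$ to $\rho$. The total current then vanishes, so $K\rho=\rho'-u\rho m$. Substitution gives (3) with $D=1$. Thus the closure has the right form, but it overestimates diffusion and self-propulsion by the same factor. It neglects correlations between signs and gaps, which are weak but multiply a force of order $N$ between neighbors.

**Theorem 2.** *Fix $\beta,u,\omega>0$. For any sequence of stationary states, $\rho_\pm\to\frac12\rho(1\pm m_*)$ weakly in probability, where $m_*$ is the unique stationary solution of (3). For $\beta\ge1$, $m_*=0$. For $\beta<1$ the moment $\Pi=\int x\rho m_*\,dx$ is strictly positive, and $\Pi\sim uD(\beta)/(2\omega)$ as $\beta\uparrow1$.*

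Raising the temperature through $2g$ therefore polarizes the gas, and $\Pi$ is of order $T-2g$ just above the threshold.

**Activity of order one.** We now keep $v_0$ and $\gamma$ fixed, as in [5]. Number the particles from left to right and define, in a stationary state,
$$M_N=\frac1N\sum_kE[x_k^2],\qquad \mathcal O_{N,\ell}=\frac1N\sum_{k=0}^{N-\ell}E\Big[\Big(\frac{\sigma_{k+1}+\dots+\sigma_{k+\ell}}{\ell}\Big)^2\Big].$$
The semi-circle has second moment $1$.

**Theorem 3.** *Fix $\beta,v_0,\gamma>0$ and consider stationary states.*

*(i) If $\beta\ge1$, the signs $\sigma_1,\dots,\sigma_N$ are independent and uniform, so $\mathcal O_{N,\ell}\to1/\ell$.*

*(ii) If $\beta<1$, take any subsequence along which $M_N\to M$ and $\mathcal O_{N,\ell}\to\mathcal O_\ell$ for every $\ell$. Then $\inf_\ell\mathcal O_\ell>0$. More precisely, either $1<M<\infty$ and $\mathcal O_\ell\ge(M-1)^2/(v_0^2M)$ for all $\ell$, or $M=1$ and $\mathcal O_\ell=1$ for all $\ell$.*

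**Method and related work.** The appearance of a self-diffusion coefficient in an equation for colors goes back to Quastel [9]. Erignoux [4] found the same structure for an active exclusion process, and Seo [10] treated two colors of Brownian particles with a contact interaction. Formula (S10) is the usual variational formula for such a coefficient. Its vanishing for non-colliding systems is due to Osada [11].

In [4,9,10] the equilibrium measure is a product, and [4,9] use Varadhan's non-gradient method [12]. Our equilibrium has a singular interaction of infinite range. We take weak limits of microscopic gradients, in the spirit of two-scale convergence [13]. A Hardy inequality bounds the cost of exchanging two neighbors when $\beta<1$ (Lemma 1). The main step is then to show that every limiting gradient is a multiple of one fixed field, up to gradients of local functions (Proposition 5).

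**Conclusion.** At weak activity, the failure of the DK closure in model II is measured by the single number $D(\beta)$. At activity of order one our result is less complete. We expect the first alternative in Theorem 3(ii) to hold always, but we have not excluded the second, in which the species demix into domains of diverging size. The hydrodynamic equation in that regime remains open. We also expect that $D(\beta)\to1$ as $\beta\to0$, which we do not prove.

---

# Supplementary Material

Sections I–IV prove Theorems 1 and 2. Section V proves Theorem 3 and uses only Sections I.A and I.B.

## I. Definition of the dynamics and a priori bounds

### A. Fokker–Planck equation

Let $H^1$ be the completion of the smooth compactly supported functions on $\mathbb R^N\times\{\pm1\}^N$ for the squared norm $\int(G^2+|\nabla G|^2)d\mu$. It contains Lipschitz functions and polynomials. The law at time $t$ is $f_t\mu$, with expectation $E_t$, where $f\in C(\mathbb R_+;L^2)\cap L^2_{\rm loc}(\mathbb R_+;H^1)$ solves
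$$\frac{d}{dt}E_t[\Phi]=E_t\Big[J\cdot\nabla\Phi+\omega\sum_i(\Phi^{[i]}-\Phi)\Big],\qquad J=u\sigma-\xi,\quad\xi=\frac{\nabla f_t}{f_t},\tag{S1}$$
for all $\Phi\in H^1$. In $\Phi^{[i]}$ the sign $\sigma_i$ is flipped. The requirement $f_t\in H^1$ is the crossing rule.

The right side of (S1) is bilinear in $(f,\Phi)$, and Lions' theorem [14] gives existence and uniqueness. Testing with the negative part of $f$ and with $1$ shows that probability densities are preserved. Testing with $\log(f+\epsilon)$ and letting $\epsilon\to0$ gives, in integrated form,
$$\frac d{dt}\int f_t\log f_t\,d\mu\le E_t[J\cdot\xi]\le\tfrac12u^2N-\tfrac12E_t|\xi|^2.\tag{S2}$$
In particular $\sqrt{f_t}\in H^1$ for almost every $t$.

Averaging over relabelings, we may take $f$ symmetric. From now on $x_1<\dots<x_N$, $\sigma_k$ is the sign of the $k$th particle from the left, and
$$\Delta_k=x_{k+1}-x_k,\qquad \mathcal F=\nabla\log\mu .$$

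On this convex chamber $-\log\mu$ has Hessian at least $\beta N/2$. The logarithmic Sobolev inequality [15] thus bounds the relative entropy of the positions by $E_t|\xi|^2/(\beta N)$. At fixed $N$ it also gives $\|f\|_2^2\le\epsilon\|\nabla f\|_2^2+C_\epsilon\|f\|_1^2$. Since $\frac d{dt}\|f\|_2^2\le u^2N\|f\|_2^2-\|\nabla f\|_2^2$, time averages of $f$ are bounded in $H^1$, and stationary solutions exist.

### B. Collisions

Let $\beta\ge1$. A cutoff in $|x_i-x_j|$ that interpolates logarithmically between $\epsilon^2$ and $\epsilon$ has energy $O(1/|\log\epsilon|)$. Hence every function of the ordered signs belongs to $H^1$ and has zero gradient. By (S1), the law of the ordered signs evolves by independent flips. This proves Theorem 3(i).

For $\beta<1$, let $G^k$ denote $G$ with $\sigma_k$ and $\sigma_{k+1}$ exchanged at fixed positions.

**Lemma 1.** *Let $\beta<1$ and $0<R\le\infty$. If $G$ is smooth on the closed chamber and $G=G^k$ where $\Delta_k=0$, then*
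$$\int_{\Delta_k\le R}\frac{(G-G^k)^2}{\Delta_k^2}\,d\mu\le\frac4{(1-\beta)^2}\int_{\Delta_k\le R}(\partial_{k+1}G-\partial_kG)^2d\mu.$$

*Proof.* Fix the midpoint $c$ of the pair and all other particles. As a function of $r=\Delta_k$, the weight is proportional to
$$r^\beta\,1_{r\le R}\,e^{-\beta Nr^2/8}\prod_{j\ne k,k+1}\big((c-x_j)^2-r^2/4\big)_+^\beta .$$
This is $r^\beta$ times a nonincreasing function, hence a mixture of the weights $r^\beta1_{r\le a}$. For $h(0)=0$, Hardy's inequality states that $\int_0^ah^2r^{\beta-2}dr\le4(1-\beta)^{-2}\int_0^ah'^2r^\beta dr$. Apply it to $h=G-G^k$, with $\partial_r=\frac12(\partial_{k+1}-\partial_k)$. ∎

By density the lemma applies to $\sqrt f$. Set $\eta_k=2\big(1-\sqrt{f^k/f}\,\big)/\Delta_k$. Then
$$\sum_kE_t[\eta_k^2]\le\frac{16}{(1-\beta)^2}E_t|\xi|^2.\tag{S3}$$
Write $f-f^k=(\sqrt f-\sqrt{f^k})(\sqrt f+\sqrt{f^k})$ and use the exchange invariance of $\mu$. For bounded $U$ with $U=U^k$, this gives
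$$\int U|f-f^k|\,d\mu=E_t[U\Delta_k|\eta_k|],\qquad E_t[(\sigma_{k+1}-\sigma_k)U]=\tfrac12E_t[(\sigma_{k+1}-\sigma_k)\Delta_k\eta_kU].\tag{S4}$$

### C. Consequences at weak activity

Until Section V, $u$ and $\omega$ are fixed and $f$ is as in Theorem 1 or 2. Fix $t_0>0$ and let $E$ be the average of $E_t$ over $[0,t_0]$. By (S2),
$$E|\xi|^2\le CN.\tag{S5}$$
The time-averaged law of the positions therefore has bounded entropy relative to $\mu$. The entropy inequality gives:

**(C)** *An event that depends only on the positions, and whose $\mu$-probability tends to zero, has vanishing probability under $E$.*

A *macroscopic observable* $\Theta$ is a polynomial in $t$ and in finitely many integrals $\int\varphi\,d\rho_d$, where each $\varphi$ is smooth and $\varphi'$ has compact support. Its derivative in any $x_k$, and its change under a flip, are $O(1/N)$. By (S1) and (S5), the functions $t\mapsto E_t\Theta$ are equicontinuous in $N$.

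The same is true with $\rho_s$ in place of $\rho_d$. By (C) and Wigner's law for $\mu$, it follows that $\rho_s\to\rho$ in probability at every time. Along a subsequence, the law of $\rho_d$ then converges for all $t\le t_0$ to a law $Q_t$ on measures $\rho m\,dx$ with $|m|\le1$.

For $\beta\ge1$, the signs flip independently and $x_k$ is close to the $k/N$ quantile of $\rho$. This gives $m=e^{-2\omega t}m_0$ and $m_*=0$, as claimed. From now on $\beta<1$.

## II. The equilibrium gas

### A. Known results

We use three facts about the ${\rm Sine}_\beta$ process, normalized to unit intensity.

1. It is simple and stationary. It is the limit in law of the points $N\rho(a)(x_i-a)$ under $\mu$, for each $|a|<2$ [16], and of the circular $\beta$-ensemble [17].
2. It is ergodic under translations [18].
3. Let $\mathcal N(a,b)$ be the number of particles between $a$ and $b$ minus $N$ times the semi-circle mass of that interval. By [19, Theorems 1 and 7],
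$$\int\mathcal N(a,b)^2d\mu\le C\log(2+N|b-a|),\tag{S6}$$
and the number variance of ${\rm Sine}_\beta$ in an interval of length $L$ is at most $C\log(2+L)$.

Let $\mathbb P$, with expectation $\mathbb E$, be the Palm law of ${\rm Sine}_\beta$. Its points are $\dots<y_0=0<y_1<\dots$, and we regard it as the law of the gaps $s_j=y_{j+1}-y_j$. It is invariant and ergodic under the shift $(\tau s)_j=s_{j+1}$. It is also reflection invariant, and $\mathbb Es_0=1$.

Put $s^{(k)}_j=N\rho(x_k)\Delta_{k+j}$, with the value $\infty$ when $k+j$ is out of range. For continuous $G$ on $[-\infty,\infty]\times[0,\infty]^{\mathbb Z}$,
$$\frac1N\sum_kG(x_k,s^{(k)})\to\int\rho(x)\,\mathbb EG(x,s)\,dx\quad\text{in $\mu$-probability}.\tag{S7}$$
Indeed, by facts 1–3, the sum over the particles within $R/N$ of a point $a$ is $2R\rho(a)\mathbb EG(a,s)+o(R)$ in $L^1$, as $N\to\infty$ and then $R\to\infty$. Integrating over $a$ gives (S7).

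### B. Gaps

**Lemma 2.** *(a) The law of finitely many gaps is log-concave. It remains so after multiplication by $s_0^{-a}s_1^{-b}$ with $0\le a,b\le\beta$.*

*(b) After division by $s_0^\beta$, the law of $(s_{-n},\dots,s_n)$ is nonincreasing when particles $0$ and $1$ move apart symmetrically.*

*(c) $\mathbb E(y_n-n)^4\le C\log^2(2+|n|)$.*

*Proof.* Parts (a) and (b) hold for the circular ensemble seen from a particle. This is because $\sin r$ and $(\sin r)/r$ are log-concave on $(0,\pi)$, the latter is decreasing, and $\sin(c+r)\sin(c-r)=\sin^2c-\sin^2r$. Both properties pass to marginals and to limits [20].

For (c), the gaps of the stationary process, numbered from the one containing the origin, have law $s_0\mathbb P$. By the variance bound, $(y_n-n)/\sqrt{\log(2+|n|)}$ is tight under that law, hence under $\mathbb P$. A tight family of log-concave variables has bounded moments [20]. ∎

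Given $\varepsilon>0$, call the ranks $\varepsilon N\le k\le(1-\varepsilon)N$ the *bulk*.

**Lemma 3.** *There are events $A_N$, depending only on the positions, with $\mu(A_N)\to1$, on which $N^{-1}\sum_{\rm bulk}(N\Delta_k)^2\le C_\varepsilon$. The part of this sum with $N\Delta_k>R$ tends to zero in probability as $N\to\infty$ and then $R\to\infty$.*

*Proof.* With probability tending to one, the bulk lies in a compact interval $I\subset(-2,2)$. The part in question is then at most $\int_IN\Delta(a)1_{N\Delta(a)>R}\,da$, where $\Delta(a)$ is the length within $I$ of the gap containing $a$. By (S6), $\mu(N\Delta(a)>r)\le Cr^{-2}\log(2+r)$. So the integral has mean $O(R^{-1}\log R)$. The rest of the sum is controlled by (S7) and $\mathbb Es_0^2<\infty$. ∎

### C. Forces

A *$j$-line* is a set of gap sequences obtained by moving particle $j$ between its neighbors. The derivative along it is $\partial_j=\partial/\partial s_{j-1}-\partial/\partial s_j$. By Lemma 2(c), $y_n-n=O(|n|^{1/2})$ almost surely, so the series
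$$F_j=\beta\sum_{i\ne j}\Big(\frac1{y_j-y_i}-\frac1{j-i}\Big)$$
converges absolutely.

We compare $F_j$ with the force at finite $N$. Let $\zeta$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. With $h_R(y)=(1-\zeta(y/R))/y$,
$$\frac{\mathcal F_l}{\beta N}=\sum_{i\ne l}\frac{\zeta(N(x_l-x_i)/R)}{N(x_l-x_i)}+\mathcal R(x_l),\qquad\mathcal R(x)=\sum_ih_R(N(x-x_i))-\frac x2 .$$
Recall that ${\rm p.v.}\int\rho(b)\,db/(x-b)=x/2$ on $(-2,2)$. For $a$ in a compact subset of this interval, an integration by parts gives
$$\sup_{|x-a|\le R/(4N)}|\mathcal R(x)|\le\frac CN\int_{|b-a|\ge R/(2N)}\frac{|\mathcal N(a,b)|}{(b-a)^2}\,db+\frac{CR}N .$$
By (S6), the right side has mean $O(R^{-1}\sqrt{\log R}+R/N)$. Also by (S6), the number of particles within $1/N$ of $a$ has a bounded second moment. Integrate over $a$ and use Cauchy–Schwarz. For a uniformly chosen rank $k$, we find that $\mathcal R$ is uniformly small in probability between the neighbors of particle $k+j$, as $N\to\infty$ and then $R\to\infty$.

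The truncated sum is an almost surely continuous function of $(x_k,s^{(k)})$. Its kernel is odd with derivative $O(y^{-2})$. So under $\mathbb P$ it tends to $\rho F_j/\beta$ as $R\to\infty$, locally uniformly on the $j$-line. Thus $\mathcal F_{k+j}/(N\rho(x_k))$ may be replaced by $F_j$ in limits in law, locally uniformly along the line. By (C), this also holds under $E$.

The following test functions let us use this without moment bounds on the force. Let $\varphi\in C_c^\infty(-2,2)$. Let $b$ be a smooth function of finitely many gaps, including $s_0,s_{j-1},s_j$, with compact support on which all these gaps exceed some $\epsilon>0$. Set
$$U_k=\kappa_k\,\varphi(x_k)\,b(s^{(k)}),\qquad\kappa_k=\big(1+N^{-1}\sup|\mathcal F_{k+j}|\big)^{-1}.\tag{S8}$$
The supremum is over the positions of particle $k+j$ at distance at least $\epsilon/N$ from its neighbors, so $\kappa_k$ does not depend on $x_{k+j}$. With $\partial_l^*=-\partial_l-\mathcal F_l$, the left side of
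$$\frac{\partial^*_{k+j}U_k}{N\rho(x_k)}\ \longrightarrow\ -\kappa\,\varphi(x)\,(\partial_jb+F_jb)\tag{S9}$$
is uniformly bounded, and it converges in law jointly with $(x_k,s^{(k)})$. The limit $\kappa$ is positive and constant on $j$-lines.

**Lemma 4.** *On almost every $j$-line, the conditional law under $\mathbb P$ has a positive smooth density with logarithmic derivative $F_j$.*

This is a one-particle form of the equations of [21].

*Proof.* Since $\int\partial^*_{k+j}U_k\,d\mu=0$, (S9) gives $\mathbb E[\kappa(\partial_jb+F_jb)]=0$ for almost every $x$. We may multiply $b$ by functions that are constant on $j$-lines. The identity therefore holds on almost every line, where $\kappa$ cancels. ∎

In particular, no nontrivial linear combination of finitely many gaps is constant. The laws in Lemma 2(a) therefore have log-concave densities [20].

## III. The constant $D(\beta)$

### A. Definition

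Derivatives $\partial_jV$ are understood in the sense of local absolute continuity on almost every $j$-line. Let $W$ be the Hilbert space of functions with $\mathbb E[V^2+|\nabla V|^2]<\infty$, where $\nabla V=(\partial_jV)_{j\in\mathbb Z}$.

A *local* function is a smooth function of finitely many gaps in $[0,\infty)$ that ceases to depend on each gap once that gap is large. It is *matched* if $\chi=\chi\circ\tau$ where $s_0=0$. Let $\mathcal S\subset L^2(\mathbb P;\ell^2)$ be the closure of the gradients of matched local functions, and let $e_0=(\delta_{j0})_j$. We define
$$D(\beta)=\inf_{\chi\ \rm matched\ local}\mathbb E|e_0+\nabla\chi|^2=\mathbb E|e_0^\perp|^2,\tag{S10}$$
where $e_0^\perp$ is the projection of $e_0$ on $\mathcal S^\perp$.

Call $(z,w)$ a *compatible pair* if
$$z/s_0\in L^2(\mathbb P),\qquad w\in L^2(\mathbb P;\ell^2),\qquad\partial_jz=w_{j-1}\circ\tau-w_j\ \text{ for all }j.\tag{S11}$$
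One should think of $w$ as the gradient of a potential attached to particle $0$, and of $z$ as the increment of this potential from particle $0$ to particle $1$. An example is $(s_0,e_0)$.

**Proposition 5.** *For every compatible pair, $w-(\mathbb Ez)\,e_0\in\mathcal S$.*

### B. Proof of Proposition 5

Closed subspaces are weakly closed. At each step it is therefore enough to find approximations that are bounded in norm and converge in probability. Fix a smooth log-concave function $\theta$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$.

*Step 1: every bounded $V\in W$ lies in the closure $W_0$ of the local functions.*

Let $\mathcal G$ be generated by the gaps between particles $-\ell$ and $\ell'$. Put $\vartheta=\theta(s_{-\ell-1})\theta(s_{\ell'})$. Let $\mathbb E'$ be the conditional expectation given $\mathcal G$ under the measure $\vartheta^2\mathbb P$, and set $\bar V=\mathbb E'V$. The $\mathcal G$-marginal of this measure has a log-concave density $p$.

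For $-\ell\le j\le\ell'$, put $F'_j=F_j+2\partial_j\vartheta/\vartheta$. Lemma 4 gives, in the sense of distributions,
$$\partial_j(p\bar V)=p\,\mathbb E'[\partial_jV+VF'_j],\qquad\partial_jp=p\,\mathbb E'F'_j .$$
The $\mathcal G$-measurable part of $F_j$ cancels when these are combined. If $R_j$ is the part of the series $F_j$ with $i\notin[-\ell,\ell']$, we obtain
$$\partial_j\bar V=\mathbb E'\big[\partial_jV+(V-\bar V)(R_j+2\partial_j\vartheta/\vartheta)\big].$$

Where $\vartheta>0$, every distance $|y_i-y_j|$ in $R_j$ is at least $\frac14$. Put $n=|i-j|$ and $d=|y_i-y_j-(i-j)|$. Treating $d\le n/2$ and $d>n/2$ separately, the corresponding term is at most $C(1+d^2)/n^2$. By Lemma 2(c),
$$\|\vartheta R_j\|_2\le C\,\frac{\log(2+n_j)}{n_j},$$
where $n_j$ is the distance from $j$ to the complement of $[-\ell,\ell']$. This justifies the integrations above. The bounds are also square summable in $j$, so $\vartheta\bar V$ is bounded in $W$ uniformly in $\ell,\ell'$.

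Next we check that $\vartheta\bar V\in W_0$. Take $s_*$ in the interior of the support of $p$ and put $s_c=s_*+c(s-s_*)$, with $\frac12<c<1$. Log-concavity gives $p(s_c)\ge\min(p(s),p(s_*))\ge p(s)/C$. So the gradients of $s\mapsto\bar V(s_c)$ stay bounded in $L^2(p)$ as $c\uparrow1$. Each of these functions is locally Sobolev in a neighborhood of the closed support of $p$, and can be cut off at infinity and mollified.

Finally,
$$\mathbb E[\vartheta^2(V-\bar V)^2]\le\mathbb E\big[(V-\mathbb E[V|\mathcal G])^2\big]\to0\qquad(\ell,\ell'\to\infty).$$
By the ergodic theorem, the average of $\vartheta\bar V$ over $L\le\ell,\ell'\le2L$ tends in $L^2$ to $(\mathbb E\theta(s_0))^2V$. The constant is positive, so $V\in W_0$.

*Step 2: if $\chi\in W$ is bounded and $(\chi\circ\tau-\chi)/s_0\in L^2$, then $\nabla\chi\in\mathcal S$.*

With $\theta_j=\theta(s_j/\delta)$, define
$$K_\delta\chi=\theta_{-1}\theta_0\,\chi+\theta_{-1}(1-\theta_0)\theta_1\frac{\chi+\chi\circ\tau}2+\theta_{-2}(1-\theta_{-1})\theta_0\frac{\chi+\chi\circ\tau^{-1}}2 .$$
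This operator is bounded on $W$ and maps local functions to matched local functions. By Step 1, $\nabla K_\delta\chi\in\mathcal S$. Almost surely $\nabla K_\delta\chi=\nabla\chi$ for small $\delta$, so only a uniform bound is needed.

Write $K_\delta\chi$ as $\chi K_\delta1$ plus two terms containing the differences $\chi\circ\tau^{\pm1}-\chi$. We have $K_\delta1=1$ unless two consecutive gaps among $s_{-2},\dots,s_1$ are below $\delta$. This event has probability $O(\delta^2)$, since a log-concave density is bounded. Hence $\mathbb E|\nabla K_\delta1|^2\le C$.

In the first difference term, derivatives of the cutoffs contribute at most
$$C\delta^{-1}1_{s_0\le\delta}|\chi\circ\tau-\chi|\le C|\chi\circ\tau-\chi|/s_0,$$
which is in $L^2$. The second difference term is handled in the same way. The derivatives that fall on $\chi$ have bounded coefficients.

*Step 3: conclusion.*

Subtracting $(\mathbb Ez)(s_0,e_0)$, we may assume $\mathbb Ez=0$. Define $\phi_0=0$ and $\phi_{a+1}-\phi_a=z\circ\tau^a$ for $a\in\mathbb Z$. By (S11), $\nabla\phi_a=w^{(a)}-w$, where $w^{(a)}_j=w_{j-a}\circ\tau^a$. Set
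$$\chi_L=-L\sum_a\pi_a\tanh(\phi_a/L),\qquad\pi_a=\frac{e^{-|y_a|/L}}{Z_0},\qquad Z_a=\sum_be^{-|y_b-y_a|/L}.$$
Moving the center of the weights from $y_0$ to $y_1$ changes them by at most $2s_0/L$ in $\ell^1$. Therefore $|\chi_L\circ\tau-\chi_L|\le|z|+2s_0$. Moreover,
$$\nabla\chi_L=\sum_a\pi_a\,\frac{w-w^{(a)}}{\cosh^2(\phi_a/L)}-L\sum_a\tanh(\phi_a/L)\,\nabla\pi_a .\tag{S12}$$
The last term is bounded, because $\sum_{a,j}|\partial_j\pi_a|\le4/L$. By shift invariance,
$$\mathbb E\sum_a\pi_a|w^{(a)}|^2=\mathbb E\Big[|w|^2\sum_a\frac{e^{-|y_a|/L}}{Z_a}\Big].$$
Cut the line into intervals of length $L$. If the interval containing $y_a$ holds $n$ points, then $Z_a\ge n/e$. The sum on the right is thus bounded by an absolute constant. So $\nabla\chi_L$ is bounded in $L^2$, and it lies in $\mathcal S$ by Step 2.

By the ergodic theorem, $y_a\sim a$ and $\phi_a=o(|a|)$ almost surely. Hence $\max_a\pi_a\to0$ and $\sum_a\pi_a|\tanh(\phi_a/L)|\to0$ as $L\to\infty$. For each $j$, we also have $|\partial_j\pi_a|\le2\pi_a/L$ and $\sum_a|w^{(a)}_j|^2<\infty$ almost surely. Each component of (S12) therefore tends almost surely to $w_j$, and $w\in\mathcal S$. ∎

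### C. Proof of the bounds (4)

We use the following fact [20]: for $q$ log-concave and integrable on $(0,\infty)$,
$$t\mapsto\frac1{\Gamma(t)}\int_0^\infty r^{t-1}q(r)\,dr\quad\text{is log-concave on }(0,\infty).\tag{S13}$$
In particular $\mathbb Es_0^2\le2$.

*Lower bound.* Let $\chi$ be matched and local, $w=e_0+\nabla\chi$ and $z=s_0+\chi\circ\tau-\chi$. Then $\mathbb Ez=1$, and $z$ vanishes where $s_0=0$. Put $z'=\frac12(\partial_1-\partial_0)z$.

By Lemma 2(b), along this direction the law of $s_0$ is a mixture of the laws proportional to $r^\beta1_{r\le a}$. Under each of them, Cauchy–Schwarz bounds $\sup z^2$ by $a^2/(1-\beta^2)$ times the mean of $z'^2$, while $s_0^2$ has mean at least $a^2/3$. Cauchy–Schwarz over the mixture gives
$$1\le\frac{3\,\mathbb Es_0^2}{1-\beta^2}\,\mathbb Ez'^2 .$$
By (S11), $\mathbb Ez'^2\le\frac12\mathbb E[(w_1-w_0)^2+(w_0-w_{-1})^2]\le\frac32\mathbb E|w|^2$. Thus $D\ge(1-\beta^2)/9$.

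*$D<1$.* Every $b(s_{-1},s_0)$ with $b\in C_c^\infty((0,\infty)^2)$ is matched. If $D=1$, then $\mathbb E\partial_0b=0$ for all such $b$, so the density of $(s_{-1},s_0)$ depends only on their sum. By Lemma 2(a) this density is $O(s_0^\beta)$ on bounded sets. It would then vanish identically.

*Upper bound.* We may assume $\beta\ge\frac23$. Put $\alpha=1-\beta$ and
$$\chi=\frac12\,\frac{s_{-1}^\alpha-s_0^\alpha}{s_{-1}^\alpha+s_0^\alpha},\qquad z=1+\chi\circ\tau-\chi=\frac{s_0^\alpha}{s_0^\alpha+s_{-1}^\alpha}+\frac{s_0^\alpha}{s_0^\alpha+s_1^\alpha}.$$
Let $I_r=\mathbb E[s_0^rs_1^{-2\alpha}]$. Then $\mathbb E(z/s_0)^2\le4I_{-2\beta}$ and $\mathbb E|\nabla\chi|^2\le6\alpha^2I_{-2\beta}$.

By Lemma 2(a), the density of $s_0$ is $s_0^\beta$ times a log-concave function, both under $\mathbb P$ and under $s_1^{-2\alpha}\mathbb P$. Extrapolate (S13) from $t=1+\beta$ and $t=2+\beta$ in these two cases. This gives, with absolute constants,
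$$I_0\le C,\qquad I_{-2\beta}\le C\,\Gamma(\alpha)\,I_0\,(I_0/I_1)^{2\beta}.$$
Jensen's inequality under $s_0\mathbb P$ gives $I_1\ge(\mathbb Es_0s_1)^{-2\alpha}\ge\frac12$. So $I_{-2\beta}\le C/\alpha$. The pair $(z,\nabla\chi)$ is compatible and $\mathbb Ez=1$. By Proposition 5, $D\le\mathbb E|\nabla\chi|^2\le C\alpha$. ∎

## IV. Derivation of the hydrodynamic equation

### A. Local equilibrium

Let $\mathsf E_N$ be $E$ combined with an average over a uniform rank $k$. Consider the variable
$$\big(t,\ \rho_d,\ x_k,\ s^{(k)},\ (\sigma_{k+j})_{j\in\mathbb Z}\big),$$
with signs set to $1$ outside $\{1,\dots,N\}$. We claim that its law converges to
$$\mathsf P=\frac{dt}{t_0}\,Q_t(dm)\,\rho(x)dx\,\mathbb P(ds)\,\nu_{m(x)}(d\sigma),\tag{S14}$$
where under $\nu_m$ the signs are independent with mean $m$. For the first four coordinates this follows from (S7) and (C).

For the signs, fix $n$ ranks near $k$ and a small $\epsilon>0$. Exchange the sign at each of them with the sign at an independent uniform rank among the next $\epsilon N$. This permutation is a product of exchanges of neighbors, in which each bond occurs at most $2n$ times. By (S4), the total variation it causes on $A_N$, averaged over $k$ with the whole window in the bulk, is at most
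$$Cn\epsilon\,E\Big[1_{A_N}\sum_{\rm bulk}\Delta_l|\eta_l|\Big]\le C_\varepsilon n\epsilon .$$
Here we used (S3), (S5) and Lemma 3.

The permutation leaves the positions unchanged and alters $\rho_d$ by $O(n/N)$. Afterwards the $n$ signs are asymptotically independent given the original configuration. Their mean is the average of $m$ over the interval of semi-circle mass $\epsilon$ to the right of $x$. Letting $\epsilon\to0$ proves (S14), by Lebesgue's differentiation theorem.

By (S3) and (S5), $\xi_k$ and $\eta_k$ have bounded second moments under $\mathsf E_N$. Along a subsequence there are therefore $\xi,\eta\in L^2(\mathsf P)$ such that
$$\mathsf E_N[\xi_{k+j}G]\to\int(\xi\circ\tau^j)\,G\,d\mathsf P,\qquad\mathsf E_N[\eta_kG]\to\int\eta\,G\,d\mathsf P$$
for bounded, almost everywhere continuous $G$. The shift now acts on signs as well as gaps. The corresponding limit of $J_k$ is $J=u\sigma_0-\xi$.

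Fix $(t,m,x)$. Write $m$ also for $m(x)$, and $\langle\cdot\rangle$ for the average under $\nu_{m(x)}$. Define
$$w_j=\big\langle(\sigma_0-m)\,\xi\circ\tau^j\big\rangle,\qquad z=\tfrac12s_0\big\langle(\sigma_1-\sigma_0)\,\eta\big\rangle .$$
For almost every $(t,m,x)$ we have $z/s_0\in L^2(\mathbb P)$. By shift invariance and Bessel's inequality, we also have
$$\mathbb E|w|^2=\sum_j\mathbb E\big[\langle(\sigma_{-j}-m)\xi\rangle^2\big]\le\mathbb E\langle\xi^2\rangle<\infty .$$

Each identity below is first obtained after multiplication by an arbitrary macroscopic observable $\Theta$ and a test function of $x$. It therefore holds for almost every $(t,m,x)$.

### B. The limiting gradient

Put $\bar\Theta_k=(\Theta+\Theta^k)/2$, which is invariant under the exchange at $k$. It differs from $\Theta$ by $O(\min(\Delta_k,1)/N)$, and its partial derivatives are $O(1/N)$.

*The pair $(z,w)$ is compatible.* Take $U_k$ from (S8). Integrate by parts in $x_{k+j}$ and then apply (S4):
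$$\mathsf E_N\big[(\sigma_{k+1}-\sigma_k)\,\xi_{k+j}\,U_k\bar\Theta_k\big]=\tfrac12\mathsf E_N\big[(\sigma_{k+1}-\sigma_k)\,\eta_k\,\Delta_k(\partial^*_{k+j}U_k)\,\bar\Theta_k\big]+O(1/N).$$
Note that $\langle(\sigma_1-\sigma_0)\,\xi\circ\tau^j\rangle=w_{j-1}\circ\tau-w_j$. By (S9) the limit is
$$\mathbb E\big[\kappa\,b\,(w_{j-1}\circ\tau-w_j)\big]=-\mathbb E\big[\kappa\,z\,(\partial_jb+F_jb)\big].$$
As in Lemma 4, this holds on almost every $j$-line, where $\kappa$ cancels. By that lemma it is the weak form of (S11).

*The mean of $z$ is $\partial_xm$.* For $\psi\in C_c^\infty(0,1)$, apply the second identity of (S4) with $U=\psi(k/N)1_{A_N}\bar\Theta_k$ and sum over $k$. Let $\bar x(q)$ be the $q$ quantile of $\rho$. After summation by parts, the left side converges to the expectation of $-\Theta\int m(\bar x(q))\psi'(q)\,dq$.

By Lemma 3 and (C), $1_{A_N}(N\Delta_k)^2$ is uniformly integrable in the bulk. So the right side converges to the expectation of $\Theta\int\psi(q)\,(\mathbb Ez/\rho)(\bar x(q))\,dq$. Since $dq=\rho\,dx$, we conclude that $m$ has a weak derivative $m'$, with
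$$m'=\mathbb Ez,\qquad\int_0^{t_0}\!dt\int Q_t(dm)\int\rho\,m'^2\,dx<\infty.\tag{S15}$$
Proposition 5 now gives
$$w-m'e_0\in\mathcal S.\tag{S16}$$

### C. The current

We use (S1), integrated over $[0,t_0]$, with $\Phi=\Theta\Psi$ and two choices of $\Psi$.

First take $\Psi=\int\varphi\,d\rho_s-\int\varphi\rho\,dx$. It is bounded, is unchanged by flips, and tends to zero in probability at every time. Every term other than $E[\Theta\,J\cdot\nabla\Psi]$ tends to zero, so this term does too. Hence
$$\mathbb E\langle J\rangle=0.\tag{S17}$$

Next take a matched local $\chi$, a function $\varphi\in C_c^\infty(-2,2)$, and
$$\Psi=\frac1{N^2}\sum_k\frac{\varphi(x_k)}{\rho(x_k)}\,\varsigma_k\,\chi(s^{(k)}),\qquad\text{with }\varsigma_k=\sigma_k\ \text{ or }\ \varsigma_k=1 .$$
Because $\chi$ is matched, $\Psi$ is continuous across collisions. It is therefore Lipschitz on the labeled configuration space and belongs to $H^1$. It is $O(1/N)$, and a flip changes it by $O(N^{-2})$. So again $E[\Theta\,J\cdot\nabla\Psi]\to0$, that is,
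$$\mathsf E_N\Big[\Theta\,\varphi(x_k)\,\varsigma_k\sum_j\partial_j\chi(s^{(k)})\,J_{k+j}\Big]\to0 .$$
Combine the two choices of $\varsigma$, and let $\nabla\chi$ range over a countable dense subset of $\mathcal S$. We find that the field
$$\mathcal J_j=\big\langle(\sigma_0-m)\,J\circ\tau^j\big\rangle=u(1-m^2)\delta_{j0}-w_j$$
is orthogonal to $\mathcal S$. By (S16), it differs from $[u(1-m^2)-m']e_0$ by an element of $\mathcal S$. Therefore $\mathcal J=[u(1-m^2)-m']e_0^\perp$. With (S17), this identifies the polarization current:
$$\mathbb E\langle\sigma_0J\rangle=\mathbb E\mathcal J_0=D(\beta)\,[u(1-m^2)-m'].\tag{S18}$$

### D. Uniqueness and the stationary state

Let $\mathcal V$ be the space with squared norm $\int\rho(\varphi^2+\varphi'^2)\,dx$. Smooth functions are dense in $\mathcal V$, and $\mathcal V$ embeds compactly in $L^2(\rho)$, since $1/\rho$ is integrable on $(-2,2)$. Put
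$$\mathcal A(m;\varphi)=\int\rho\,\Big(D\varphi'\,[u(1-m^2)-m']-2\omega m\varphi\Big)dx .$$
A *weak solution* of (3) is a weakly continuous $m\in L^2_{\rm loc}(\mathbb R_+;\mathcal V)$, with $|m|\le1$, such that $\frac d{dt}\int\rho m\varphi=\mathcal A(m;\varphi)$ for all $\varphi\in\mathcal V$.

Let $\Theta$ be a polynomial in finitely many integrals $\int\rho m\varphi_a$. By (S18), the limit of (S1) is
$$\frac d{dt}\int\Theta\,dQ_t=\int\sum_a\partial_a\Theta\ \mathcal A(m;\varphi_a)\,dQ_t .\tag{S19}$$
By (S15) this extends to $\varphi_a\in\mathcal V$.

Let $Q$ and $\tilde Q$ be two solutions of (S19) with the bound (S15). The product rule gives the analogous identity for $Q_t\otimes\tilde Q_t$, first for polynomials and then for $C^1$ functions $\Theta$. Put $\delta=m-\tilde m$ and $\Lambda(\delta)=\sqrt{\delta^2+\epsilon^2}$. Let $P_n$ project on the first $n$ eigenfunctions of the form $\int\rho\varphi'^2$ in $L^2(\rho)$, and take $\Theta=\int\rho\,\Lambda(P_n\delta)$.

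The resulting test function $P_n\Lambda'(P_n\delta)$ has norm at most $C_\epsilon\|\delta\|_{\mathcal V}$ and converges weakly in $\mathcal V$ to $\Lambda'(\delta)$. We may thus let $n\to\infty$ by dominated convergence. The integrand becomes
$$-\int\rho\,\Big(D\Lambda''(\delta)\,\delta'\,[\delta'+u(m+\tilde m)\delta]+2\omega\,\delta\Lambda'(\delta)\Big)\le Du^2\epsilon-2\omega\int\rho\,\delta\Lambda'(\delta),$$
where we used $\delta^2\Lambda''(\delta)\le\epsilon$. Letting $\epsilon\to0$ gives
$$\iint\|m-\tilde m\|_{L^1(\rho)}\,dQ_t\,d\tilde Q_t\le e^{-2\omega t}\iint\|m-\tilde m\|_{L^1(\rho)}\,dQ_0\,d\tilde Q_0.\tag{S20}$$

Take $\tilde Q=Q$. In Theorem 1, $Q_0$ is a point mass, so every $Q_t$ is one. In Theorem 2, $Q_t$ is constant and $\omega>0$, with the same conclusion. By (S19) the limit is a weak solution, and by (S20) it is unique. The whole sequence therefore converges. This proves Theorem 1 and the convergence in Theorem 2.

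It remains to study $\Pi$. Let $Y(x)=-\int_{-2}^x\rho m_*$. The stationary equation gives
$$2\omega Y=D\rho\,[u(1-m_*^2)-m_*'],\qquad Y(\pm2)=0,\qquad\Pi=\int Y\,dx .$$
In particular $m_*$ is smooth on $(-2,2)$. At an interior minimum of $Y$ we would have $m_*=0$ and $m_*'\le0$, hence $Y>0$. So $Y>0$ on $(-2,2)$, and $\Pi>0$.

Finally, $\mathcal A(m_*;m_*)=0$ gives $D\|m_*'\|^2+2\omega\|m_*\|^2\le Du\|m_*'\|$, with norms in $L^2(\rho)$. As $\beta\uparrow1$ we have $D\to0$, so $m_*\to0$ strongly and $m_*'\to0$ weakly. Hence $2\omega\Pi/D\to u$. This proves Theorem 2. ∎

## V. The stationary state at activity of order one

We prove Theorem 3(ii). Now $u=\beta v_0N/2$, $\omega=\beta\gamma N/2$, and $E$ is a stationary expectation. Put $\Pi_N=N^{-1}E[\sigma\cdot x]$.

### A. Exact identities

By (S2), $E[J\cdot\xi]\ge0$ and $E|\xi|^2\le CN^3$. Equation (S1) with $\Phi=\sigma\cdot x$ gives $E[\sigma\cdot J]=2\omega N\Pi_N$. With $\Phi=|x|^2$ it gives $uN\Pi_N=E[x\cdot\xi]=-E[N+x\cdot\mathcal F]$. Therefore
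$$E|J|^2\le uE[\sigma\cdot J]\le CN^3\Pi_N,\qquad M_N=1+v_0\Pi_N+O(1/N).\tag{S21}$$
Since $0\le\Pi_N\le\sqrt{M_N}$, the sequence $M_N$ is bounded and $M\ge1$.

Suppose $M>1$. Since the $x_k$ are ordered, replacing each sign in $N^{-1}\sigma\cdot x$ by an average of $\ell$ consecutive signs changes it by at most $C\ell\max_k|x_k|/N$. This error has mean $O(\ell N^{-1/2})$. Cauchy–Schwarz then gives $(M-1)^2/v_0^2\le M\mathcal O_\ell$, which is the first alternative.

### B. Most gaps are of order $1/N$

Count separately the gaps inside $[-a,a]$ and the others. The expected fraction of gaps with $N\Delta_k>R$ is at most $2a/R+M_N/a^2+O(1/N)$, which is small for $a=R^{1/3}$ and large $R$.

For small gaps, define $x'$ in the open chamber by $x'=x+N^{-2}\mathcal F(x')$. Since $\log\mu$ is concave, $x\mapsto x'$ is a smooth monotone contraction. So $X=N^2(x'-x)=\mathcal F(x')$ satisfies $\operatorname{div}X\ge-N^3$. Let $\Delta_k'$ be the gaps of $x'$. Expanding $(x'-x)\cdot(\mathcal F(x)-\mathcal F(x'))$ in nonnegative pair terms gives
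$$X\cdot\mathcal F(x)\ge|X|^2+\beta N^2\sum_k\Big(\frac{\Delta_k'}{\Delta_k}-2\Big).$$
In $|\mathcal F(x')|^2$ the three-body terms cancel, so
$$|X|^2\ge\beta^2\sum_k(\Delta_k')^{-2}-\tfrac12\beta^2N^3 .$$

For smooth compactly supported $G$, integrate by parts in the chamber. There is no boundary term, since $\mu$ vanishes on the walls. We get
$$\int G^2X\cdot\mathcal F\,d\mu\le\int\big(N^3G^2+\tfrac12G^2|X|^2+2|\nabla G|^2\big)d\mu .$$
Combine these three bounds with $(N\Delta)^{-2/3}\le(N\Delta')^{-2}+\Delta'/\Delta$, and let $G\to\sqrt f$ in $H^1$. By Fatou's lemma,
$$\frac1N\sum_kE\big[(N\Delta_k)^{-2/3}\big]\le C.\tag{S22}$$

### C. The case $M=1$

By (S21), $E|J|^2=o(N^3)$. The function $G_k=\sqrt f\,e^{-u(\sigma_{k+1}-\sigma_k)\Delta_k/4}$ satisfies
$$(\partial_{k+1}-\partial_k)G_k=-\tfrac12G_k\,(J_{k+1}-J_k).$$
On $\{N\Delta_k\le R\}$ the exponential factor is bounded above and below. Lemma 1, extended by density, gives
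$$\frac1N\sum_k\int_{N\Delta_k\le R}(G_k-G_k^k)^2d\mu\le C_RN^{-3}E|J|^2\to0 .$$

Let $a_k$ and $b_k$ be the indicators that $(\sigma_k,\sigma_{k+1})$ equals $(+,-)$ and $(-,+)$ respectively. Where $a_k=1$ we have $G_k^2=e^{u\Delta_k}f$ and $(G_k^k)^2=e^{-u\Delta_k}f^k$. Hence
$$\frac1N\sum_kE\big[1_{N\Delta_k\le R}\,(b_k-e^{2u\Delta_k}a_k)\big]\to0 .$$
But the two kinds of pair alternate along the line, so $|\sum_k(a_k-b_k)|\le1$. It follows that
$$\frac1N\sum_kE\big[1_{N\Delta_k\le R}\,(e^{\beta v_0N\Delta_k}-1)\,a_k\big]\le\frac1N\sum_kE[1_{N\Delta_k>R}]+o(1).$$
The right side vanishes as $N\to\infty$ and then $R\to\infty$. So for each $\epsilon>0$, the expected fraction of ranks with $a_k=1$ and $N\Delta_k>\epsilon$ tends to zero. By (S22), the expected fraction with $N\Delta_k\le\epsilon$ is at most $C\epsilon^{2/3}$.

The expected fraction of neighbors with opposite signs therefore tends to zero, and $\mathcal O_\ell=1$ for every $\ell$. This proves Theorem 3. ∎
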